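# Choosing the Pilot in Whitening Bayesian Synthetic Likelihood: Only Monotone Spectra Are Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitening Bayesian synthetic likelihood (wBSL) decorrelates $d$ summary statistics using simulations at a pilot parameter value, and then shrinks their correlations. The usual advice is to use principal component analysis (PCA) and to place the pilot near the posterior mode. In this article we determine what PCA whitening actually needs from the pilot when the summaries form a stationary Gaussian series. It is asymptotically lossless if and only if the pilot spectral density is monotone and the number of pilot simulations grows faster than $d$. Any such pilot, however far from the truth, recovers the exact posterior in total variation with $\mathcal O(d)$ simulations per iteration. A non-monotone pilot incurs a loss that no number of simulations removes, even when it is the true parameter value. For pilot sizes between $d$ and $d^2$, we show that wBSL averages the model spectrum over the level sets of the pilot spectrum, and we obtain the limiting posterior and its coverage. The threshold $d^2$ is sharp. These results account for a reported anomaly in an MA(2) model, where two corners of the parameter space were the best pilots.

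## 1 Introduction

Bayesian synthetic likelihood (BSL) replaces the intractable likelihood of a summary statistic by a Gaussian density whose moments are simulated (Wood, 2010; Price et al., 2018). With $d$ summaries it uses of order $d^2$ simulations at each iteration. Priddle et al. (2019) reduce this to order $d$. Their method, wBSL, computes a whitening matrix once, from $n_{\rm cov}$ simulations at a pilot value $\theta^0$, and afterwards shrinks the correlations of the whitened summaries. Of the five transformations of Kessy et al. (2018), they find the PCA variants to be the most accurate.

Their sensitivity study contains a surprise. For an MA(2) series generated at $(0.6,0.2)$, they tried the three corners of the parameter triangle as deliberately poor pilots. The corner $(0,-1)$ inflated the posterior variances. However, the corners $(\pm2,1)$ appeared more accurate than pilots taken from the posterior itself. This raises the question of which property of a pilot matters, if not its distance from the truth.

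Existing theory does not answer this. Frazier et al. (2023) treat BSL with a misspecified covariance for fixed $d$, where the information comes from the mean of the summaries. Here it comes from their covariance. The Fourier basis nearly diagonalises large Toeplitz matrices (Pearl, 1973; Gray, 2006), but we need to know whether the eigenvectors of one Toeplitz matrix nearly diagonalise the others. Those eigenvectors have been described for smooth symbols with one maximum and one minimum (Bogoya et al., 2016), and at the top of the spectrum for symbols with several peaks (Rojas, 2026).

The eigenvectors are also estimated. Results on bulk sample eigenvectors mainly take the sample size proportional to $d$ (Ledoit and Péché, 2011; Lin and Pan, 2024; Nykyforchyn, 2026), which turns out to be too small for lossless whitening. The closest analogue of our regime is a fixed matrix under weak additive Wigner noise, where eigenvectors with nearby eigenvalues mix (Benigni, 2020; Cipolloni et al., 2026). That analogy suggests a transition when $n_{\rm cov}$ is of order $d^2$.

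In this article we show that the relevant property is monotonicity of the pilot spectral density. We also compute what is lost when monotonicity fails. This gives, to our knowledge, the first description of the wBSL posterior as a function of the pilot. The transition at $d^2$ is established without logarithmic or $d^\varepsilon$ losses. Below it, we use a change of measure in place of local spectral laws.

Section 2 sets out wBSL and our assumptions. Section 3 gives the main results, and Section 4 applies them to the examples of Priddle et al. (2019). Section 5 considers other whitening methods and other summaries. A discussion follows, and proofs are in the appendices.

## 2 Whitening Bayesian synthetic likelihood

Functions of frequency are real, even and $2\pi$-periodic. Write $\langle g\rangle=\pi^{-1}\int_0^\pi g(\omega)\,d\omega$, and let $T(g)$ be the $d\times d$ matrix with entries $\langle g\cos((s-t)\omega)\rangle$. We use $\|A\|$ for the operator norm and $|A|_d=d^{-1/2}\|A\|_F$ for the normalised Frobenius norm. Limits are as $d\to\infty$, and $A\approx B$ means that $|A-B|_d\to0$ in probability.

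**Assumption 1.** The summaries have distribution $\mathcal N(0,T(f_\theta))$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. The function $f_\theta(\omega)$ is positive, and it and its first two derivatives in $\theta$ are jointly continuous. The observation $s_y$ is generated at an interior point $\theta^*$. The prior density $p(\theta)$ is continuous, with $p(\theta^*)>0$.

**Assumption 2.** The pilot summaries are i.i.d. $\mathcal N(0,T(f_0))$ and independent of $s_y$, where $f_0\ge0$ is real analytic and not constant.

Assumption 2 covers every stationary ARMA pilot except white noise, including those with moving average unit roots. The pilot need not belong to $\Theta$. We write $f_*=f_{\theta^*}$.

Let $m=n_{\rm cov}-1\ge d$. Let $S$ be the pilot sample covariance, so that $mS$ is Wishart with $m$ degrees of freedom, and let $u_1,\dots,u_d$ be its orthonormal eigenvectors. We allow $m=\infty$, meaning $S=T(f_0)$ with any fixed orthonormal eigenbasis. Define
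$$\mathcal DA=\sum_{i=1}^d(u_i^\top Au_i)\,u_iu_i^\top,\qquad L(g)=|T(g)-\mathcal DT(g)|_d^2 .$$
Thus $L(g)$ measures the part of $T(g)$ that is discarded by treating the pilot principal components as uncorrelated.

We study complete shrinkage ($\gamma=0$), the case with linear simulation cost. At a proposed $\theta$, wBSL simulates $n$ summaries, computes the sample mean $\hat\mu_i$ and sample variance $\hat\sigma_i^2$ of their projections on $u_i$, and uses
$$\hat p(s_y\mid\theta)=\prod_{i=1}^d\mathcal N(u_i^\top s_y\mid\hat\mu_i,\hat\sigma_i^2).$$
The row scaling in the PCA whitening matrix changes this only by a constant factor. The sampler is pseudo-marginal (Andrieu and Roberts, 2009), so its target is
$$\pi_w(\theta)\propto p(\theta)\,\mathbb E[\hat p(s_y\mid\theta)\mid s_y,S].$$
We denote the exact posterior by $\pi$. The limiting Fisher information per observation is $\mathcal I=\frac12\langle\nabla\log f\,\nabla\log f^\top\rangle$, evaluated at $\theta^*$.

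## 3 What PCA whitening retains

Call a pilot *lossless* if $\mathbb EL(g)\to0$ for every square integrable $g$.

**Theorem 1.** *Under Assumption 2, the pilot is lossless if and only if $f_0$ is monotone on $[0,\pi]$ and $m/d\to\infty$. If $f_0$ is not monotone, then*
$$\liminf_{d\to\infty}\ \inf_{d\le m\le\infty}\mathbb EL(\cos\omega)>0 .$$

The proof is in Appendix B. The obstruction comes from the ends of the series. If several frequencies share a value of $f_0$, the boundary conditions force the corresponding eigenvectors to mix them, even when the covariance is known exactly.

To quantify the mixing, regard $\omega$ as uniform on $[0,\pi]$ and let $\bar g=\mathbb E[g\mid f_0]$. If $\omega_1,\dots,\omega_r$ are the solutions of $f_0(\omega)=\lambda$ for a non-critical value $\lambda$, then at each of them
$$\bar g=\frac{\sum_jg(\omega_j)/|f_0'(\omega_j)|}{\sum_j1/|f_0'(\omega_j)|}.$$

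**Theorem 2.** *Under Assumption 2, if $m/d\to\infty$ and $m/d^2\to0$, then $\mathcal DT(g)\approx T(\bar g)$ for every square integrable $g$. In particular, $L(g)\to\langle(g-\bar g)^2\rangle$ in probability.*

The proof is in Appendix C. In this range the pilot acts only through the partition of the frequencies into level sets of $f_0$.

To pass to posteriors, we need the averaged model to be identifiable. For a monotone pilot $\bar f_\theta=f_\theta$, and the following is the usual condition on the model itself.

**Assumption 3.** We have $\bar f_\theta\ne\bar f_*$ in $L^2$ for $\theta\ne\theta^*$, and $H=\frac12\langle\nabla\log\bar f\,\nabla\log\bar f^\top\rangle$ is positive definite at $\theta^*$.

Let $\sigma_i^2(\theta)=u_i^\top T(f_\theta)u_i$ and, with gradients at $\theta^*$, let
$$H_d=\frac1{2d}\sum_i\nabla\log\sigma_i^2\,(\nabla\log\sigma_i^2)^\top .$$

**Theorem 3.** *Let Assumptions 1–3 hold, with $m/d\to\infty$ and $\liminf n/d>0$. Then there are random vectors $\hat\theta_d$ such that*
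$$\mathrm{tv}\big(\pi_w,\ \mathcal N(\hat\theta_d,(dH_d)^{-1})\big)\to0\quad\text{in probability.}$$
*Moreover:*

*(a) If $f_0$ is monotone on $[0,\pi]$, then $\mathrm{tv}(\pi_w,\pi)\to0$ in probability.*

*(b) If $m/d^2\to0$, then $H_d\to H$ in probability and $\sqrt d(\hat\theta_d-\theta^*)\Rightarrow\mathcal N(0,H^{-1}JH^{-1})$, where*
$$J=H+\frac12\Big\langle\frac{\mathrm{Var}(f_*\mid f_0)}{\bar f_*^{\,2}}\,\nabla\log\bar f\,\nabla\log\bar f^\top\Big\rangle .$$

*(c) If $f_0=f_*$, then $e^\top(\mathcal I-H_d)e=\frac12L(e^\top\nabla\log f)+o_P(1)$ for every $e\in\mathbb R^p$.*

The proof is in Appendix D. The sandwich form in (b) is familiar from composite likelihood (Varin et al., 2011). Here the discrepancy has a fixed sign. Since $J\succeq H$, central credible intervals have at most their nominal coverage in the limit. They attain it when $f_*$ is a function of $f_0$. A pilot at the truth is therefore calibrated but may be inefficient, whereas a monotone pilot is both calibrated and efficient.

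## 4 Examples

### 4.1 An MA(2) model

With unit innovation variance,
$$f_\theta=1+\theta_1^2+\theta_2^2+2\theta_1(1+\theta_2)\cos\omega+2\theta_2\cos2\omega .$$
We take $\Theta$ inside the open invertibility triangle. If $\theta_2^0\ne0$, then
$$f_0=\text{const}+4\theta^0_2(\cos\omega-\kappa)^2,\qquad\kappa=-\frac{\theta^0_1(1+\theta^0_2)}{4\theta^0_2},$$
and the pilot is monotone exactly when $|\kappa|\ge1$.

Assumption 3 holds whenever $\kappa\ne0$. Indeed, there is then an interval of frequencies whose level sets are singletons. On it $\bar g=g$, and a trigonometric polynomial is determined by its values on an interval.

For this model the loss can be computed on both sides of $m\asymp d^2$.

**Theorem 4.** *Let $0<|\kappa|<1$ and $g=\varphi(f_0)\cos\omega$, with $\varphi$ continuous. Let $\varphi_x$ be the value of $\varphi(f_0)$ where $\cos\omega=\kappa\pm x$. Then, in probability,*
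$$L(g)\to\frac4\pi\int_0^{1-|\kappa|}\frac{\varphi_x^2\,x^2}{w(x)}\,dx,$$
*where*
$$w(x)=\begin{cases}\sqrt{1-(\kappa+x)^2}+\sqrt{1-(\kappa-x)^2},&\text{if } m/d\to\infty\text{ and } m/d^2\to0,\\[2pt] 2\sqrt{1-\kappa^2},&\text{if } m/d^2\to\infty\text{ or }m=\infty .\end{cases}$$

The proof is in Appendix E. By strict concavity the second $w$ is larger than the first. The loss therefore falls as $m$ passes $d^2$, but to a positive value. Together with Theorem 1, this shows that both ends of the range in Theorem 2 are sharp.

We now return to the experiment with $\theta^*=(0.6,0.2)$.

*The corners $(\pm2,1)$.* Here $f_0=4(1\pm\cos\omega)^2$, which is monotone. By Theorem 3(a), wBSL recovers the exact posterior, and would do so for any interior $\theta^*$.

*The corner $(0,-1)$.* Here $f_0=4\sin^2\omega$, so $\omega$ is confounded with $\pi-\omega$ and
$$\bar f_\theta=1+\theta_1^2+\theta_2^2+2\theta_2\cos2\omega .$$
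The averaged model loses the sign of $\theta_1$, but Assumption 3 holds if $\Theta\subset\{\theta_1>0\}$. The diagonal of $H^{-1}$ is approximately $(2.43,1.92)$, against $(0.96,0.96)$ for $\mathcal I^{-1}$. In the range of Theorem 3(b), the posterior variances are thus inflated by factors of about $2.5$ and $2.0$.

*The true value.* Here $\kappa=-0.9$, so the truth is not a lossless pilot. The gradient $\nabla\log f$ equals a function of $f_*$ plus $\beta\cos\omega/f_*$, where $\beta=(2.4,-6)^\top$. Theorem 3(c) and (1) below give
$$\mathcal I-H_d=\tfrac12L(\cos\omega/f_*)\,\beta\beta^\top+o_P(1).$$
Multiplying by $T(f_*)\approx\mathcal DT(f_*)$ shows that $L(\cos\omega)\le(\max f_*)^2L(\cos\omega/f_*)+o_P(1)$. By Theorem 1, $\mathrm{tv}(\pi_w,\pi)$ therefore fails to vanish, however fast $m/d$ grows. Evaluating the integrals in Theorem 4, the information lost in the worst direction is about 6% below the threshold and 5% above it.

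The loss at the truth can be far larger. If $\theta^0=\theta^*=(0,\theta_2)$ with $\theta_2\ne0$, then $\partial_1\log f$ averages to zero on every level set. In the range of Theorem 2 this gives $(H_d)_{11}\to0$.

Priddle et al. (2019) used $d=200$ and $m$ close to $d^2/2$. Our limits are not numerical predictions for that experiment, but they agree with its pattern at all three corners.

### 4.2 The AR(1) and normal models

The stationary AR(1) spectrum $(1+\phi^2-2\phi\cos\omega)^{-1}$ is monotone for $0<|\phi|<1$. Every such pilot gives the exact posterior in the limit, even one with the wrong sign.

The covariance in the normal model of Priddle et al. (2019) has symbol $0.75/(1.25-\cos\omega)+\theta_2$. This is also monotone, so every pilot is lossless when $m/d\to\infty$. In both examples they found that PCA whitening with complete shrinkage left the posterior essentially unchanged.

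## 5 Other whitening methods and summaries

### 5.1 Comparison with ZCA whitening

Suppose that $f_0>0$ and $m/d\to\infty$, so that $\|S-T(f_0)\|\to0$ in probability. By the Toeplitz facts in Appendix A, the ZCA matrix $W=S^{-1/2}$ satisfies $WT(g)W\approx T(g/f_0)$ for bounded $g$. The right-hand side has a constant diagonal. To first order, the whitened variances therefore depend on $\theta$ only through the single number $\langle f_\theta/f_0\rangle$.

When $f_0=f_*$, the gradient of this number at $\theta^*$ is $\nabla\langle\log f_\theta\rangle$. By Kolmogorov's formula it vanishes if the innovation variance is fixed. The ZCA analogue of $H_d$ thus tends to zero in the MA(2) and AR(1) examples.

### 5.2 General Gaussian summaries

The inequality behind Theorem 2 does not use stationarity.

**Proposition 1.** *Let the pilot covariance be any positive definite $\Sigma$, with orthonormal eigenpairs $(\lambda_a,v_a)$, and let $d\le m<\infty$. Partition the indices into $N$ groups, and put*
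$$\tau_a=\min\Big\{1,\ \max_{b\text{ in the group of }a}\frac{\sqrt m\,|\lambda_a-\lambda_b|}{2\sqrt{\lambda_a\lambda_b}}\Big\}.$$
*If $A$ is symmetric, $\|A\|\le1$, and $\sum_av_a^\top Av_a=0$ over each group, then*
$$\mathbb E\|\mathcal DA\|_F^2\le36N+26\sum_a\tau_a .$$

Suppose that $\Sigma$ has bounded condition number, and group the $\log\lambda_a$ into intervals of length $(md^2)^{-1/4}$. For a bounded symmetric $A$, such as a derivative of the model covariance, let $\bar A$ act on each group as the group mean of $v_a^\top Av_a$. Then
$$\mathbb E|\mathcal D(A-\bar A)|_d^2=\mathcal O\big((m/d^2)^{1/4}\big).$$
With $o(d^2)$ pilot simulations, PCA whitening thus sees a change in covariance only through $\bar A$, which is a function of $\Sigma$.

## 6 Discussion

For stationary Gaussian summaries, the role of the pilot is to give different frequencies different variances, so that PCA can separate them. Closeness to the truth is neither necessary nor sufficient for this.

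We therefore recommend a pilot with a monotone spectrum. It need not come from the model being fitted. The exact MA(1) covariance, for instance, gives the discrete sine transform and needs no simulations. With that choice wBSL is a simulated version of a Whittle-type likelihood, and Theorem 3(a) applies to it.

Our results concern Gaussian summaries and complete shrinkage, and they give no rates for the posterior. At a given $d$, monotone pilots may differ substantially in accuracy. The results do not cover PCA-cor whitening or the non-stationary pilots $\phi^0=\pm1$. When $m/d^2$ tends to a positive constant, Theorem 1 shows that a non-monotone pilot has a positive loss, but we have not identified its limit.

## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*, 37:697–725.

Barra, F. and Gaspard, P. (2000). On the level spacing distribution in quantum graphs. *J. Stat. Phys.*, 101:283–319.

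Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Ann. Inst. H. Poincaré Probab. Statist.*, 56. arXiv:1711.07103.

Berkolaiko, G., Keating, J. P., and Winn, B. (2003). Intermediate wave function statistics. *Phys. Rev. Lett.*, 91:134103.

Bogoya, J. M., Böttcher, A., Grudsky, S. M., and Maximenko, E. A. (2016). Eigenvectors of Hermitian Toeplitz matrices with smooth simple-loop symbols. *Linear Algebra Appl.*, 493:606–637.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280:643–689.

Cipolloni, G., Erdős, L., and Henheik, J. (2026). On a Rosenzweig–Porter-type model. arXiv:2607.02446.

Frazier, D. T., Nott, D. J., Drovandi, C., and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. *J. Amer. Statist. Assoc.*, 118. arXiv:1902.04827.

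Gray, R. M. (2006). Toeplitz and circulant matrices: a review. *Found. Trends Commun. Inf. Theory*, 2:155–239.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Kessy, A., Lewin, A., and Strimmer, K. (2018). Optimal whitening and decorrelation. *Amer. Statist.*, 72:309–314.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151:233–264.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Nykyforchyn, A. (2026). Eigenstate thermalization hypothesis for sample covariance matrices with general covariance. arXiv:2612.09201.

Pearl, J. (1973). On coding and filtering stationary signals by discrete Fourier transforms. *IEEE Trans. Inform. Theory*, 19:229–232.

Price, L. F., Drovandi, C. C., Lee, A., and Nott, D. J. (2018). Bayesian synthetic likelihood. *J. Comput. Graph. Statist.*, 27:1–11.

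Priddle, J. W., Sisson, S. A., Frazier, D. T., and Drovandi, C. (2019). Efficient Bayesian synthetic likelihood with whitening transformations. arXiv:1909.04857.

Rojas, C. R. (2026). On dominant eigenvectors of Toeplitz covariance matrices. arXiv:2612.41330.

Rosenblum, M. (1965). A concrete spectral theory for self-adjoint Toeplitz operators. *Amer. J. Math.*, 87:709–718.

Varin, C., Reid, N., and Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sinica*, 21:5–42.

Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. *Nature*, 466:1102–1104.

## Appendix A: Preliminaries and proof of Proposition 1

Positive constants $c,C$ do not depend on $d$, $m$ or $n$.

**Toeplitz facts.** We use the following classical results (Grenander and Szegő, 1958; Gray, 2006).

- For square integrable $g$, we have $|T(g)|_d^2\le\langle g^2\rangle$ and $|T(g)|_d^2\to\langle g^2\rangle$.
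- For bounded $g$, the spectrum of $T(g)$ lies in $[\inf g,\sup g]$.
- For bounded $g,\tilde g$ and continuous $\varphi$, we have $T(g)T(\tilde g)\approx T(g\tilde g)$ and $\varphi(T(g))\approx T(\varphi(g))$.

The last statement extends from trigonometric polynomials to bounded symbols by Fejér approximation. Taking traces in it gives Szegő's theorem: the empirical eigenvalue distribution of $T(g)$ converges to the law of $g(\omega)$.

The map $\mathcal D$ is an orthogonal projection for the Frobenius inner product, and $\|\mathcal DA\|\le\|A\|$. If $m/d\to\infty$, then
$$\mathcal DT(\bar g)\approx T(\bar g)\quad\text{for all square integrable }g.\tag{1}$$
To see this, note that $\mathbb E|S-T(f_0)|_d^2=\mathcal O(d/m)$ and $\mathcal DS=S$, so $T(f_0)\approx\mathcal DT(f_0)$. For a polynomial $\varphi$ it follows that $T(\varphi(f_0))\approx\varphi(\mathcal DT(f_0))$, and the right-hand side is fixed by $\mathcal D$. Finally, $\bar g$ is an $L^2$ limit of polynomials in $f_0$.

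**A second moment identity.** Work in the eigenbasis $(v_a)$ of the pilot covariance $\Sigma$, and put
$$K_{ab}=\mathbb E\sum_iu_i(a)^2u_i(b)^2 .$$
The matrix $K$ is symmetric and doubly stochastic, and $K_{ab}^2\le K_{aa}K_{bb}$. The law of $S$ is unchanged by reversing the sign of any $v_a$. On expanding $\mathbb E\sum_i(u_i^\top Au_i)^2$, only terms containing every index an even number of times survive. With $\alpha_a=A_{aa}$, this gives
$$\mathbb E\|\mathcal DA\|_F^2=\alpha^\top K\alpha+2\sum_{a\ne b}A_{ab}^2K_{ab}.\tag{2}$$
For $m=\infty$ we take $v_a=u_a$, and (2) holds with $K=I$.

**Proof of Proposition 1.** Let $a\ne b$ be in the same group, and let $R$ rotate the plane of $v_a,v_b$ through an angle $\psi$. The Kullback–Leibler divergence between $\mathcal N(0,R\Sigma R^\top)$ and $\mathcal N(0,\Sigma)$ is
$$\frac{(\lambda_a-\lambda_b)^2\sin^2\psi}{2\lambda_a\lambda_b}.$$
By Pinsker's inequality, the laws of $S$ and $RSR^\top$ are within total variation distance $\tau_a$.

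First take $\psi=\pi/4$ and the statistic $\sum_iu_i(a)^2u_i(b)^2\in[0,1]$. Its expectation after rotation is $\frac14(K_{aa}+K_{bb}-2K_{ab})$. Hence $K_{aa}\le6K_{ab}+4\tau_a$, which also holds for $b=a$. Averaging over $b$ in the group and summing over $a$ gives
$$\operatorname{tr}K\le6N+4\sum_a\tau_a .\tag{3}$$
Since $2K_{ab}\le K_{aa}+K_{bb}$ and $\sum_bA_{ab}^2\le1$, the second term of (2) is at most $2\operatorname{tr}K$.

Next let $\beta=K\alpha$. Then $\beta_a$ is the expectation of $\sum_iu_i(a)^2\sum_k\alpha_ku_i(k)^2\in[-1,1]$. After rotation through $\pi/2$, this expectation becomes $\beta_b+(K_{bb}-K_{ab})(\alpha_a-\alpha_b)$. Therefore
$$|\beta_a-\beta_b|\le2\tau_a+2(K_{aa}+K_{bb}).$$
Because $\alpha$ sums to zero on each group $G$,
$$\alpha^\top K\alpha=\sum_G\frac1{|G|}\sum_{a,b\in G}\alpha_a(\beta_a-\beta_b)\le2\sum_a\tau_a+4\operatorname{tr}K .$$
Adding the two bounds and using (3) completes the proof. ∎

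## Appendix B: Proof of Theorem 1

Write $\Sigma=T(f_0)$.

**(1) Sufficiency.** A monotone, non-constant analytic function is strictly monotone. Thus $\bar g=g$, and equation (1) gives $L(g)\to0$ in probability. Since $L(g)\le\langle g^2\rangle$, its expectation also tends to zero.

**(2) Necessity of $m/d\to\infty$.** Suppose $d\le m\le Cd$ along a subsequence. By Szegő's theorem, for large $d$,
$$\mathbb E\|S\Sigma-\Sigma S\|_F^2=\frac1m\sum_{a,b}(\lambda_a-\lambda_b)^2\lambda_a\lambda_b\ge cd .$$
Since $S$ commutes with $\mathcal D\Sigma$, the left-hand side is at most $4d\,\mathbb E[\|S\|^2L(f_0)]$. Both $\mathbb E\|S\|^4$ and $L(f_0)$ are bounded. The Cauchy–Schwarz inequality now shows that $\mathbb EL(f_0)$ stays away from zero.

**(3) The form of the eigenvectors.** This step uses Wiener–Hopf factorisation, as in the half-line theory of Rosenblum (1965).

The function $f_0$ has finitely many critical values, including $f_0(0)$ and $f_0(\pi)$. Let $\mathcal J$ be a compact interval in its range containing none of them. For $\lambda\in\mathcal J$, the equation $f_0=\lambda$ has a fixed number $r$ of solutions $\omega_j(\lambda)\in(0,\pi)$, which are analytic in $\lambda$.

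The quotient of $f_0-\lambda$ by $\prod_j(\cos\omega-\cos\omega_j)$ is even, analytic and free of zeros in a complex strip that does not depend on $\lambda$. Splitting the Fourier series of the logarithm of its modulus gives
$$f_0(\omega)-\lambda=\pm\,q_\lambda(e^{i\omega})\,q_\lambda(e^{-i\omega})\prod_{j=1}^r(\cos\omega-\cos\omega_j).$$
Here $q_\lambda$ and $1/q_\lambda$ are power series with real coefficients that decay exponentially, uniformly in $\lambda$, and they depend continuously on $\lambda$.

For $\zeta\in\mathbb C^r$, define a vector $x(\zeta,\lambda)$ and a real subspace $\mathcal C_\lambda$ by
$$x_t(\zeta,\lambda)=d^{-1/2}\operatorname{Re}\sum_j\zeta_je^{i\omega_jt},\qquad 0\le t<d,$$
$$\mathcal C_\lambda=\Big\{\zeta:\ \operatorname{Re}\sum_j\zeta_j\,q_\lambda(e^{-i\omega_j})\,e^{i\omega_jt}=0\ \text{ for }t=-1,\dots,-r\Big\}.$$
Let $(g\zeta)_j=g(\omega_j)\zeta_j$. For continuous $g$, uniformly over bounded $\zeta$ and $\lambda\in\mathcal J$,
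$$\|x(\zeta,\lambda)\|^2=\tfrac12\|\zeta\|^2+o(1),\qquad T(g)x(\zeta,\lambda)=x(g\zeta,\lambda)+o(1),\tag{4}$$
with vector errors measured in Euclidean norm. The first statement follows by summing geometric series. The second is immediate for trigonometric polynomials, and follows in general by uniform approximation.

**Lemma 1.** *Uniformly over unit eigenvectors $v$ of $\Sigma$ with eigenvalue $\lambda\in\mathcal J$, we have $v=x(\zeta,\lambda)+o(1)$ for some $\zeta\in\mathcal C_\lambda$ with $\|\zeta\|^2=2+o(1)$.*

*Proof.* Extend $v$ by zero to $\mathbb Z$, and let $B$ be the backshift operator. Put
$$y=q_\lambda(B)v,\qquad Q=\prod_j\big\{\tfrac12(B+B^{-1})-\cos\omega_j\big\}.$$
Then $y_t=0$ for $t<0$. The eigenvalue equation says that the bounded sequence $q_\lambda(B^{-1})Qy$ vanishes for $0\le t<d$. Applying $1/q_\lambda(B^{-1})$, which looks only forward in time, gives $(Qy)_t=\mathcal O(e^{-c(d-t)})$ for these $t$.

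The characteristic roots $e^{\pm i\omega_j}$ of $Q$ are simple and have modulus one, so its fundamental solutions are bounded. Let $Y$ solve $QY=0$ and agree with $y$ on $-r\le t<r$. By variation of constants, $y_t-Y_t=\mathcal O(e^{-cd})$ for $-r\le t\le3d/4$. Define $\zeta$ by
$$Y_t=d^{-1/2}\operatorname{Re}\sum_j\zeta_j\,q_\lambda(e^{-i\omega_j})\,e^{i\omega_jt}.$$
Then $\zeta\in\mathcal C_\lambda$. Applying $1/q_\lambda(B)$ to $y$ gives
$$v_t=x_t(\zeta,\lambda)+\mathcal O\big(d^{-1/2}\|\zeta\|e^{-ct}+e^{-cd}\big),\qquad0\le t\le3d/4 .$$
Summing squares shows that $\zeta$ is bounded.

The time reversal of $v$ is also an eigenvector, so there is a similar expansion on the last three quarters of the indices. On the overlap the two sums of sinusoids differ by $\mathcal O(e^{-cd})$, and hence so do their amplitudes. Thus $v=x(\zeta,\lambda)+o(1)$, and (4) gives the norm of $\zeta$. ∎

If $f_0$ is not monotone, we can choose $\mathcal J$ with non-empty interior and $r\ge2$. Fix a compact interval $\mathcal J'$ of positive length in its interior, and put $g_h=\cos h\omega$.

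**Lemma 2.** *For large $d$ and all orthonormal eigenvectors $v,w$ of $\Sigma$ such that the eigenvalue of $v$ is in $\mathcal J'$,*
$$\sum_{h=1}^{r-1}\operatorname{dist}^2\big(T(g_h)v,\ \operatorname{span}(v,w)\big)\ge c .$$

*Proof.* Otherwise, along a subsequence, $T(g_h)v=\alpha_hv+\beta_hw+o(1)$ for each $h$, with constants $\alpha_h,\beta_h$. Write $v=x(\zeta,\lambda)+o(1)$. We may assume that $(\zeta,\lambda)\to(\zeta_\infty,\lambda_\infty)$, where $\|\zeta_\infty\|^2=2$.

We claim that $g_h\zeta_\infty\in\mathcal C_{\lambda_\infty}$. If $\beta_h=0$, then (4) gives $g_h\zeta_\infty=\alpha_h\zeta_\infty$, as required.

If $\beta_h\ne0$, then $w=x(\xi,\lambda)+o(1)$ with $\xi=(g_h\zeta-\alpha_h\zeta)/\beta_h$. By (4), $(\Sigma-\lambda)w\to0$, so the eigenvalue $\lambda'$ of $w$ tends to $\lambda_\infty$. Lemma 1 then gives $w=x(\zeta',\lambda')+o(1)$ with $\zeta'\in\mathcal C_{\lambda'}$. Sinusoids with different $j$ are asymptotically orthogonal, so for each $j$,
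$$\frac1d\sum_{t=0}^{d-1}|\xi_j-\zeta_j'e^{i\delta_jt}|^2\to0,\qquad\delta_j=\omega_j(\lambda')-\omega_j(\lambda)\to0 .$$
Along any subsequence on which $\zeta_j'$ stays away from zero, the average of $e^{i\delta_jt}$ has modulus tending to one, which forces $d\delta_j\to0$. In every case $\xi_j-\zeta_j'\to0$, and the claim follows.

The vectors $(\cos h\omega_j)_{j\le r}$, for $h=0,\dots,r-1$, span $\mathbb R^r$. Hence $\mathcal C_{\lambda_\infty}$ contains each vector obtained from $\zeta_\infty$ by setting all coordinates but one to zero. Such a vector describes a single sinusoid, with frequency in $(0,\pi)$, that vanishes at $t=-1$ and $t=-2$. It must be zero. Thus $\zeta_\infty=0$, a contradiction. ∎

**(4) A bound for every $m$.** For $a\ne b$ we have $K_{ab}^2\le K_{aa}K_{bb}\le(1-K_{ab})^2$, so $K_{ab}\le1/2$.

For each $a$, at most one $b\ne a$ has $K_{ab}>2/5$. Indeed, two such indices would give $K_{aa}<1/5$ and $K_{bb}<3/5$, whence $K_{ab}^2<3/25$. Let $b(a)$ be this index, or any index other than $a$ if there is none. Since $\alpha^\top K\alpha\le\alpha^\top\alpha$, equation (2) yields
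$$\mathbb E\|A-\mathcal DA\|_F^2\ge\sum_{a\ne b}A_{ab}^2(1-2K_{ab})\ge\frac15\sum_a\operatorname{dist}^2\big(Av_a,\operatorname{span}(v_a,v_{b(a)})\big).$$
By Szegő's theorem, a positive fraction of the eigenvalues lie in $\mathcal J'$. Lemma 2 therefore gives $\sum_{h<r}\mathbb EL(g_h)\ge c$ for large $d$, uniformly in $m$.

Finally, $g_h=P_h(\cos\omega)$ for a polynomial $P_h$, and $P_h(\mathcal DT(\cos\omega))$ is fixed by $\mathcal D$. It follows that $L(g_h)\le C_hL(\cos\omega)+o(1)$, with a deterministic error that does not depend on $m$. This proves the last assertion of the theorem. ∎

## Appendix C: Proof of Theorem 2

We need Szegő's theorem on every scale larger than $1/d$.

**Lemma 3.** *Let $g$ be square integrable, and let $1\le\Lambda=o(d)$. Uniformly over $\Lambda$-Lipschitz functions $\psi:\mathbb R\to[-1,1]$,*
$$d^{-1}\operatorname{tr}\{T(g)\,\psi(T(f_0))\}-\langle g\,\psi(f_0)\rangle\to0 .$$

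*Proof.* Both terms are 1-Lipschitz in $g\in L^2$, so we may take $g$ to be a trigonometric polynomial. Let $Z$ be the cyclic shift, and let $\Gamma(g)=\sum_h\hat g(h)Z^h$, where $\hat g(h)$ are the Fourier coefficients. Its eigenvalues are $g(2\pi j/d)$. Write $T=T(f_0)$ and $\Gamma=\Gamma(f_0)$.

The matrix $Z^h$ differs from the truncated shift by $h$ places by at most $|h|$ in the trace norm $\|\cdot\|_1$. Thus $\|T-\Gamma\|_1\le\sum_h|h||\hat f_0(h)|\le C$. By Duhamel's formula, for $t\ge0$,
$$\|e^{itT}-e^{it\Gamma}\|_F^2\le2\|e^{itT}-e^{it\Gamma}\|_1\le Ct .$$
For real $x,y$,
$$|\psi(x)-\psi(y)|^2\le\min\{4,\Lambda^2(x-y)^2\}\le\frac C\Lambda\int_0^\Lambda|e^{itx}-e^{ity}|^2\,dt .$$
Take $x$ and $y$ to be eigenvalues of $T$ and $\Gamma$, weight by the squared overlap of their eigenvectors, and sum. This gives $\|\psi(T)-\psi(\Gamma)\|_F^2\le C\Lambda=o(d)$.

Also $T(g)\approx\Gamma(g)$. Finally, $d^{-1}\operatorname{tr}\{\Gamma(g)\psi(\Gamma)\}$ is a Riemann sum for $\langle g\psi(f_0)\rangle$ with error $\mathcal O(\Lambda/d)$. ∎

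By (1), linearity and $L^2$ approximation, it suffices to prove $\mathcal DT(g)\approx0$ when $|g|\le1$ and $\bar g=0$.

Since $m=o(d^2)$, we can choose $\eta$ with $d\eta\to\infty$ and $\eta\sqrt m\to0$. Put $\varepsilon=(d\eta)^{-1/2}$. By averaging over translations, there is a grid of spacing $\eta$ such that at most $2\varepsilon d$ eigenvalues of $T(f_0)$ lie within $\varepsilon\eta$ of a grid point. Let $P_1,\dots,P_N$ be the non-zero spectral projections of $T(f_0)$ for the cells of the grid. Then $N=\mathcal O(1/\eta)=o(d)$.

On the $k$th cell, set
$$\psi(x)=\operatorname{sign}\{\operatorname{tr}P_kT(g)\}\,\min\{1,\operatorname{dist}(x,\text{grid})/(\varepsilon\eta)\},$$
and set $\psi=0$ elsewhere. Its Lipschitz constant is at most $1/(\varepsilon\eta)=o(d)$, and $\langle g\psi(f_0)\rangle=0$ because $\bar g=0$. Lemma 3 gives
$$\sum_k|\operatorname{tr}P_kT(g)|\le\operatorname{tr}\{T(g)\psi(T(f_0))\}+2\varepsilon d=o(d).$$
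Hence $\bar A=\sum_kP_k\operatorname{tr}\{P_kT(g)\}/\operatorname{tr}P_k$ satisfies $\|\bar A\|\le1$ and $\|\bar A\|_F^2=o(d)$.

Apply Proposition 1 to $(T(g)-\bar A)/2$, with the cells as groups. For fixed $\delta>0$, we have $\tau_a\to0$ uniformly over $\lambda_a\ge\delta$. Since $f_0>0$ almost everywhere, the limiting fraction of eigenvalues below $\delta$ tends to zero with $\delta$. Thus $\sum_a\tau_a=o(d)$, and $\mathbb E|\mathcal DT(g)|_d^2\to0$. ∎

## Appendix D: Proof of Theorem 3

Put $\Omega_\theta=\mathcal DT(f_\theta)$ and $\ell(\theta)=\log\mathcal N(s_y\mid0,\Omega_\theta)$, and write $\Omega_*=\Omega_{\theta^*}$. The spectrum of $\Omega_\theta$ lies in a fixed compact subset of $(0,\infty)$. Its first two derivatives are bounded and equicontinuous in operator norm. We have
$$\pi_w(\theta)\propto p(\theta)\,G(\theta)\,e^{\ell(\theta)},\qquad G(\theta)=\mathbb E\big[\hat p(s_y\mid\theta)e^{-\ell(\theta)}\mid s_y,S\big].$$

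**(1) Separation.** For fixed $g$, equation (1) gives
$$d^{-1}\operatorname{tr}\{(\mathcal DT(g))\,T(\bar g)\}=d^{-1}\operatorname{tr}\{T(g)\,\mathcal DT(\bar g)\}\to\langle\bar g^2\rangle .$$
Therefore $|\mathcal DT(g)|_d\ge\langle\bar g^2\rangle^{1/2}-o_P(1)$. Both norms are 1-Lipschitz in $g\in L^2$, so this holds uniformly on the relatively compact family $(f_\theta-f_*)/\|\theta-\theta^*\|$. On this family $\langle\bar g^2\rangle\ge c$, by Assumption 3. With probability tending to one, then,
$$|\Omega_\theta-\Omega_*|_d\ge c\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta.\tag{5}$$
Letting $\theta\to\theta^*$ shows that the eigenvalues of $H_d$ are bounded below on the same event.

**(2) Expansion of $\ell$.** Since $\operatorname{tr}\{\Omega_\theta^{-1}T(f_*)\}=\operatorname{tr}(\Omega_\theta^{-1}\Omega_*)$, we can write
$$\ell(\theta)-\ell(\theta^*)=-k(\theta)+M(\theta),\qquad M(\theta)=-\tfrac12\operatorname{tr}\big[(\Omega_\theta^{-1}-\Omega_*^{-1})\{s_ys_y^\top-T(f_*)\}\big],$$
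where $k(\theta)=\mathrm{KL}\{\mathcal N(0,\Omega_*)\,\|\,\mathcal N(0,\Omega_\theta)\}$. The spectral bounds give $k(\theta)\ge c\|\Omega_\theta-\Omega_*\|_F^2$. The Hessian of $k$ at $\theta^*$ is $dH_d$.

For fixed $A$ we have $\operatorname{Var}(s_y^\top As_y)\le C\|A\|_F^2$. Conditioning on $S$ gives $Z_d:=d^{-1/2}\nabla M(\theta^*)=\mathcal O_P(1)$, and $d^{-1}\nabla^2M(\theta)\to0$ in probability for each $\theta$. The latter convergence is uniform in $\theta$, by equicontinuity and $\|s_y\|^2=\mathcal O_P(d)$.

Write $\theta=\theta^*+\delta/\sqrt d$. Uniformly over bounded $\delta$,
$$\ell(\theta)-\ell(\theta^*)=\delta^\top Z_d-\tfrac12\delta^\top H_d\delta+o_P(1).\tag{6}$$
By (5), with probability tending to one,
$$\ell(\theta)-\ell(\theta^*)\le\delta^\top Z_d-c\|\delta\|^2\quad\text{for all }\theta\in\Theta.\tag{7}$$

**(3) The simulation factor.** The event
$$\max_i(u_i^\top s_y)^2\le C_0\log d,\qquad\sum_i(u_i^\top s_y)^4\le C_0d$$
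has probability arbitrarily close to one when $C_0$ is large. Fix $(s_y,S)$ in this event. We show that, for large $d$ and all $\theta$,
$$c\le G(\theta)\le C,\qquad|G(\theta)-G(\theta^*)|\le C\|\theta-\theta^*\|^{1/2}.\tag{8}$$

Put $z_i=u_i^\top s_y/\sigma_i$, $X_i=\hat\mu_i/\sigma_i$ and $V_i=\hat\sigma_i^2/\sigma_i^2$. For each $i$, the variables $X_i\sim\mathcal N(0,1/n)$ and $(n-1)V_i\sim\chi^2_{n-1}$ are independent. Also $G=\mathbb Ee^\Delta$, where
$$\Delta=\sum_i\Delta_i,\qquad\Delta_i=-\tfrac12\log V_i-\frac{(z_i-X_i)^2}{2V_i}+\frac{z_i^2}2 .$$
Direct calculation gives $|\mathbb E\Delta_i|\le C(1+z_i^2)/n$. Since $n\ge cd$, Jensen's inequality gives the lower bound in (8).

For the upper bound, fix $b>0$ and let $\epsilon_i=|X_i|+|V_i-1|$. The event $\epsilon_i>n^{-1/3}$ has probability at most $Ce^{-cn^{1/3}}$, and $e^{b\Delta_i}\le d^{C}V_i^{-b/2}$. By the Cauchy–Schwarz inequality, this event contributes $o(1/n)$ to both $\mathbb Ee^{b\Delta_i}$ and $\mathbb E\Delta_i$. Outside it, $|\Delta_i|\le C(1+z_i^2)\epsilon_i\le1$, so $e^{b\Delta_i}\le1+b\Delta_i+C\Delta_i^2$. Thus
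$$\mathbb Ee^{b\Delta_i}\le1+C(1+z_i^4)/n .$$

We now use Chen et al. (2015, Theorem 1). If $Y_1,\dots,Y_d$ are jointly Gaussian, each is standard normal in $\mathbb R^n$, and their joint covariance is at most $qI$, then
$$\mathbb E\prod_iF_i(Y_i)\le\prod_i\{\mathbb EF_i(Y_i)^q\}^{1/q}$$
for all non-negative measurable $F_i$. The standardised simulated projections satisfy this condition with $q=\max f_\theta/\min f_\theta$, the extrema being over $\theta$ and $\omega$. Hence $\mathbb Ee^{2\Delta}\le\exp\{C\sum_i(1+z_i^4)/n\}\le C$.

For continuity, realise the simulations as $T(f_\theta)^{1/2}\xi_k$, with common standard normal vectors $\xi_k$. Let $\bar\xi$ and $I+E$ be their sample mean and covariance. Let $B$ have the unit columns $b_i=T(f_\theta)^{1/2}u_i/\sigma_i$, so that $X_i=b_i^\top\bar\xi$ and $V_i-1=b_i^\top Eb_i$. For a partial derivative $\partial$ in $\theta$, we have $\|B\|+\|\partial B\|\le C$ and $|\partial z_i|\le C|z_i|$. Moreover $\epsilon_i$, $\partial X_i$ and $\partial V_i$ are $\mathcal O(n^{-1/2})$ in every fixed $L^k$.

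Let $r_i=\Delta_i-z_iX_i-\frac12(z_i^2-1)(V_i-1)$. Differentiation gives
$$|\partial_Xr_i|+|\partial_Vr_i|\le C(1+z_i^2)(1+V_i^{-2})(\epsilon_i+\epsilon_i^2),\qquad|\partial_zr_i|\le(1+|z_i|)\,\epsilon_i^2/V_i .$$
By the chain rule and Hölder's inequality, $\sum_i\mathbb E|\partial r_i|\le C\sum_i(1+z_i^2)/n\le C$. The remaining part of $\Delta$ is
$$(Bz)^\top\bar\xi+\tfrac12\operatorname{tr}\{B\operatorname{diag}(z_i^2-1)B^\top E\}.$$
Its derivative has mean zero and variance at most $C\sum_i(1+z_i^4)/n\le C$. Therefore $\mathbb E|\Delta(\theta)-\Delta(\theta^*)|\le C\|\theta-\theta^*\|$. The bound $|e^x-e^y|\le(e^x+e^y)\min(1,|x-y|)$ and the Cauchy–Schwarz inequality complete the proof of (8).

**(4) Conclusion.** By (6)–(8), the function $pGe^\ell$, divided by its value at $\theta^*$, differs from $\exp(\delta^\top Z_d-\frac12\delta^\top H_d\delta)$ by $o_P(1)$ in $L^1(d\delta)$. This gives the normal approximation, with $\hat\theta_d=\theta^*+d^{-1/2}H_d^{-1}Z_d$. Note that
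$$Z_{d,j}=\frac1{2\sqrt d}\operatorname{tr}\big[A_j\{s_ys_y^\top-T(f_*)\}\big],\qquad(H_d)_{jk}=\frac1{2d}\operatorname{tr}(A_j\,\partial_k\Omega_*),$$
where $A_j=\Omega_*^{-1}(\partial_j\Omega_*)\Omega_*^{-1}$. In cases (a) and (b), Theorems 1 and 2 give $A_j\approx T(\partial_j\bar f/\bar f_*^{\,2})$ and $H_d\to H$.

For (a), Steps 1 and 2 also apply to the exact likelihood, with $T(f_\theta)$ in place of $\Omega_\theta$. Its information tends to $\mathcal I$, and its matrices $A_j$ are $\approx T(\partial_jf/f_*^2)$. Since $\bar f=f$, the two versions of $(Z_d,H_d)$ differ by $o_P(1)$. The two normal approximations therefore merge in total variation.

For (b), the conditional covariance of $Z_d$ given $S$ has entries
$$\frac1{2d}\operatorname{tr}\{A_jT(f_*)A_kT(f_*)\}\to\frac12\big\langle f_*^2\,\partial_j\bar f\,\partial_k\bar f/\bar f_*^{\,4}\big\rangle=J_{jk}.$$
Given $S$, each linear combination of $Z_d$ is a sum of $d$ independent centred $\chi_1^2$ variables with weights $\mathcal O(d^{-1/2})$. Lyapunov's theorem gives $Z_d\Rightarrow\mathcal N(0,J)$.

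For (c), equation (1) gives $\Omega_*\approx T(f_*)$. With $g=e^\top\nabla\log f$,
$$\Omega_*^{-1}(e^\top\nabla\Omega_*)=\mathcal D\{\Omega_*^{-1/2}\,T(e^\top\nabla f)\,\Omega_*^{-1/2}\}\approx\mathcal DT(g).$$
Thus $2e^\top H_de=|\mathcal DT(g)|_d^2+o_P(1)$, while $2e^\top\mathcal Ie=|T(g)|_d^2+o(1)$. Pythagoras' theorem finishes the proof. ∎

## Appendix E: Proof of Theorem 4

For $0<x<1-|\kappa|$, define
$$\cos\omega_1=\kappa+x,\qquad\cos\omega_2=\kappa-x,\qquad\rho_j=\frac1{\sin\omega_j},\qquad p_j=\frac{\rho_j}{\rho_1+\rho_2}.$$
The level sets $\{\omega_1,\omega_2\}$ carry the measure $(\rho_1+\rho_2)\,dx/\pi$. The conditional variance of $g$ on such a set is $4x^2\varphi_x^2p_1p_2$. All other non-critical level sets are singletons. The first case therefore follows from Theorem 2.

For the second case, we first take $m=\infty$. By Szegő's theorem, we may restrict the eigenvalues to compact intervals of non-critical values and then let these intervals expand. We also verify the following gap condition.

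**(G)** The fraction of eigenvalues of $\Sigma$ lying within $\varepsilon/d$ of another eigenvalue, counted with multiplicity, has an upper limit as $d\to\infty$ that tends to zero with $\varepsilon$.

Under (G), all but $o(d)$ eigenvalues are simple, so the choice of eigenbasis does not affect the limit.

**(1) Levels with one frequency.** By Lemma 1 and (4), $T(g)v=g(\omega_1)v+o(1)$, where here $\omega_1$ denotes that frequency. These eigenvectors contribute nothing to the limiting loss.

In this case $\mathcal C_\lambda$ is a real line that varies continuously with $\lambda$. Two unit eigenvectors whose eigenvalues differ by $o(1/d)$ would therefore agree up to sign and an error $o(1)$. This contradicts orthogonality, so the gaps are at least $c/d$.

**(2) Levels with two frequencies.** We use equidistribution of phases, an idea from the study of quantum graphs (Barra and Gaspard, 2000; Berkolaiko et al., 2003).

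An eigenvector solves a fourth-order recurrence with characteristic roots $e^{\pm i\omega_1},e^{\pm i\omega_2}$, and vanishes at $t=-2,-1,d,d+1$. Put $t'=t+3/2$. The solutions vanishing at $t'=\pm1/2$ are the multiples of $y_1-y_2$, where for some $\psi$ modulo $\pi$,
$$y_j=\cos\psi\,\frac{\cos\omega_jt'}{\cos(\omega_j/2)}+\sin\psi\,\frac{\sin\omega_jt'}{\sin(\omega_j/2)}=\sqrt{2\rho_jM_j}\,\cos(\omega_jt'-\phi_j).$$
Here
$$\nu_j=\tan(\omega_j/2),\qquad M_j=\nu_j\cos^2\psi+\nu_j^{-1}\sin^2\psi,\qquad\tan\phi_j=\nu_j^{-1}\tan\psi,$$
with $\phi_j$ in the same quadrant as $\psi$. Thus $\partial\phi_j/\partial\psi=1/M_j$, and $|\phi_2-\phi_1|\le\pi/2-c$ on compact ranges of $x$.

Since $\Sigma$ commutes with time reversal, it has an eigenbasis of symmetric and antisymmetric vectors. With $D=d+2$, these correspond to the solutions $(x,\psi)$ of
$$D\omega_j/2-\phi_j\equiv\chi\pmod\pi,\qquad j=1,2,\tag{9}$$
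where $\chi=0$ and $\chi=\pi/2$ respectively.

Reparametrise $x$ by $\xi=(\omega_2-\omega_1)/(2\pi)$. Then $d\xi=(\rho_1+\rho_2)\,dx/(2\pi)$ and $d\omega_1/d\xi=-2\pi p_1$. Subtracting the two equations in (9) gives
$$D\xi=k+(\phi_2-\phi_1)/\pi,\qquad k\in\mathbb Z .$$
For large $D$ and given $(k,\psi)$, the contraction principle gives a unique solution $\xi=k/D+\mathcal O(1/D)$. Substituting it into the first equation of (9) gives
$$\Phi(\psi):=p_1\phi_2+p_2\phi_1\equiv\tfrac12D\,\omega_1(k/D)-\chi+\mathcal O(1/D)\pmod\pi .\tag{10}$$
The left-hand side is evaluated at $\xi=k/D$, and the error is $\mathcal O(1/D)$ together with its derivative in $\psi$. Now $\Phi'=p_1/M_2+p_2/M_1\ge c$ and $\Phi(\psi+\pi)=\Phi(\psi)+\pi$. Hence each $k$ gives exactly one eigenvector of each parity.

The pairs $\big(k/D,\ D\omega_1(k/D)/(2\pi)\bmod1\big)$ are asymptotically uniform. To see this, note that on a block of $b$ consecutive values of $k$, the second coordinate is an arithmetic progression with step $-p_1$, up to $\mathcal O(b^2/D)$. For an integer $l\ne0$, its $l$th Weyl average over the block has modulus at most
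$$\min\{1,(b|\sin\pi lp_1|)^{-1}\}+o(1).$$
Since $\kappa\ne0$, the analytic function $p_1$ is not constant, so $lp_1\notin\mathbb Z$ for almost every $\xi$. Letting $D\to\infty$ and then $b\to\infty$ proves the claim.

By (10), the counting measure of the solutions $(x,\psi)$, divided by $d$, therefore converges to
$$2\,d\xi\,\frac{\Phi'(\psi)\,d\psi}\pi=\frac{\rho_1M_1+\rho_2M_2}{\pi^2M_1M_2}\,dx\,d\psi,\qquad0\le\psi<\pi .\tag{11}$$

The fraction of the energy of a unit eigenvector $v$ at frequency $\omega_j$ is $\rho_jM_j/(\rho_1M_1+\rho_2M_2)+o(1)$. By (4), its contribution to $dL(g)$ is
$$\|T(g)v\|^2-\{v^\top T(g)v\}^2=4x^2\varphi_x^2\,\frac{\rho_1M_1\,\rho_2M_2}{(\rho_1M_1+\rho_2M_2)^2}+o(1).$$
Since $\rho_j\nu_j^{\pm1}=1/(1\pm\cos\omega_j)$,
$$\int_0^\pi\frac{d\psi}{\rho_1M_1+\rho_2M_2}=\frac{\pi}{\{\sum_j\rho_j\nu_j\cdot\sum_j\rho_j/\nu_j\}^{1/2}}=\frac\pi{2\rho_1\rho_2\sqrt{1-\kappa^2}} .$$
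Integrating the contribution against (11) gives the stated limit.

To check (G), suppose that two distinct solutions $(\xi,\psi)$ and $(\xi',\psi')$ satisfy $D(\xi-\xi')\to0$. Because $|\phi_2-\phi_1|\le\pi/2-c$, they eventually have the same $k$, and so have opposite parity. By (9), their phases $\phi_j$ differ by $\pi/2+o(1)$ modulo $\pi$. That is,
$$\sin\psi\sin\psi'+\nu_j^2\cos\psi\cos\psi'\to0,\qquad j=1,2 .$$
As $\nu_1-\nu_2$ stays away from zero, this forces $\sin2\psi\to0$. The measure (11) has a density, so (G) follows.

**(3) Finite $m$.** The following lemma completes the proof.

**Lemma 4.** *Suppose that $\|\Sigma\|\le C$, that (G) holds, and that $m/d^2\to\infty$. Then, for any sequence of symmetric matrices $A$ with bounded operator norm,*
$$|\mathcal DA|_d^2-d^{-1}\sum_a(v_a^\top Av_a)^2\to0\quad\text{in probability.}$$

*Proof.* Fix a small $\varepsilon>0$ and put $\eta=\varepsilon/d$. Let $\mathcal A$ index the eigenvalues at distance more than $2\eta$ from all others. Draw $a$ uniformly from $\mathcal A$, independently of $S$, and put $z=\lambda_a+i\eta$.

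Let $F(w)=d^{-1}\operatorname{tr}(S-w)^{-1}$. We first show that $F(z)=\mathcal O_P(1)$, using the classical argument for Kolmogorov's inequality on conjugate functions. The function $U=\operatorname{Re}\sqrt{-iF}$ is positive and harmonic in the upper half-plane, and $|F|^{1/2}\le\sqrt2\,U$. The Poisson formula gives
$$\int\frac{U(x+i\eta)}{\pi(1+x^2)}\,dx=U(i+i\eta)\le1 .$$
By Harnack's inequality, $U(\lambda_a+i\eta)\le3U(x+i\eta)$ for $|x-\lambda_a|\le\eta/2$. These intervals are disjoint and lie in a bounded set. Hence $\eta\sum_{a\in\mathcal A}|F(\lambda_a+i\eta)|^{1/2}\le C$, which proves the claim.

Write $S$ in the basis $(v_a)$. Let $\mu_j$ be the eigenvalues of the minor obtained by deleting row and column $a$. By interlacing, $\sum_j(\mu_j-z)^{-1}$ is within $\pi/\eta$ of $dF(z)$, and so is $\mathcal O_P(d)$. Taking imaginary parts gives $\sum_j|\mu_j-z|^{-2}=\mathcal O_P(d^2)$.

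In this basis the coordinates of the pilot sample are independent. The Schur complement formula therefore reads
$$\frac1{[(S-z)^{-1}]_{aa}}=S_{aa}-z-\frac{\lambda_a}m\sum_j\frac{\mu_j\,Y_j^2}{\mu_j-z},$$
where the $Y_j$ are independent standard normal variables, independent of the minor. Given the minor, the sum has mean $\mathcal O_P(d)$ and variance $\mathcal O_P(d^2)$. The last term is thus $\mathcal O_P(d/m)=o_P(\eta)$. Also $S_{aa}-\lambda_a=\mathcal O_P(m^{-1/2})=o_P(\eta)$. With $\hat\lambda_i$ denoting the eigenvalues of $S$, we obtain
$$\sum_i(u_i^\top v_a)^2\frac{\eta^2}{(\hat\lambda_i-\lambda_a)^2+\eta^2}=\eta\operatorname{Im}[(S-z)^{-1}]_{aa}\to1\quad\text{in probability.}$$

So for all but $o_P(d)$ indices $a\in\mathcal A$, the vector $v_a$ has mass $1-o(1)$ on sample eigenvectors with $|\hat\lambda_i-\lambda_a|\le\eta$. These intervals are disjoint, and there are only $d$ sample eigenvalues. At most $d-|\mathcal A|+o_P(d)$ of the intervals can therefore contain more than one. For the remaining indices, $v_a=\pm u_{i(a)}+o(1)$ with the $i(a)$ distinct.

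The difference in the lemma is thus at most $C(1-|\mathcal A|/d)+o_P(1)$ in absolute value. Letting $\varepsilon\to0$ and using (G) completes the proof. ∎
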